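# A short proof of global convergence of a conjugate gradient algorithm for $C^1$ functions bounded below

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Feng proved that their BPRP conjugate gradient algorithm, with the weak Wolfe–Powell line search, satisfies $\liminf\|\nabla f(x_k)\|=0$ when $f$ is continuously differentiable and the initial level set is bounded. We give a short, self-contained proof that needs only that $f$ be continuously differentiable and bounded below. It uses no uniform continuity, subsequences, case distinctions or estimates of the step size. The same inequalities give convergence of the regularized gradients to zero in the version of the algorithm for nonsmooth convex functions, provided that the objective is bounded below or the iterates have an accumulation point.

**Keywords** Conjugate gradient · Global convergence · Wolfe line search · Nonsmooth

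**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\}, \tag{1}$$

where $f$ is continuously differentiable and possibly nonconvex, and its gradient $h=\nabla f$ need not be Lipschitz continuous. For iterates $x_k$ we write $f_k=f(x_k)$, $h_k=h(x_k)$ and $s_k=x_{k+1}-x_k$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces.

Liu and Feng [1] introduced a three-term conjugate gradient algorithm for (1), called BPRP. Their main result [1, Theorem 1] is that

$$\liminf_{k\to\infty}\|h_k\|=0 \tag{2}$$

whenever the level set $\Psi=\{x\mid f(x)\le f_0\}$ is bounded. Their proof first estimates the coefficients of the search direction one at a time. It then treats the cases $\limsup\alpha_k>0$ and $\limsup\alpha_k=0$ for the step sizes $\alpha_k$ separately, and takes limits of iterates and directions along subsequences.

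The shortest earlier route known to us combines their estimates of the direction with the classical argument of Wolfe [2]; see also Fletcher [3, Sect. 2.5]. There, compactness of $\Psi$ makes $h$ uniformly continuous. If the gradients stay away from zero, the steps tend to zero, and uniform continuity contradicts the curvature condition. Mannel [4, Remark 4.9 and Theorem 4.11] localizes this argument along a convergent subsequence, which gives (2) when such a subsequence exists.

The proof below simplifies both the estimates and the passage to the limit:

- The direction is written in terms of one rank-one matrix. Its length and its slope are then read off from a single identity.
- If (2) fails, the whole sequence of iterates converges. Continuity of $h$ at the limit finishes the proof, so neither uniform continuity nor a subsequence is needed.
- The bounded level set is replaced by the weaker assumption that $f$ is bounded below.

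The device in the second item, that gradients bounded away from zero force a path of finite length, is not ours. It is familiar from trust region theory (Powell [5], Moré [6]), and related arguments for line search methods appear in [7, 8].

Section 2 contains the complete proof of the main theorem. Section 3 treats the nonsmooth algorithm, Sect. 4 gives two examples that delimit the statements, and Sect. 5 compares the proofs.

## 2 Unconstrained optimization

Conjugate gradient methods take steps $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ is built from $-h_k$ and the preceding direction. Perry [9] and Shanno [10] wrote such directions as a matrix times $-h_k$, which links them to the memoryless BFGS method. The direction of [1] descends from this line of work. It is $d_0=-h_0$ and, for $k\ge1$,

$$d_k=-h_k+\left(\frac{h_k^Ty^m_{k-1}}{\omega_k}-\frac{\|y^m_{k-1}\|^2r_k}{\omega_k^2}\right)d_{k-1}+\frac{t_kr_k}{\omega_k}\,y^m_{k-1}, \tag{3}$$

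where

$$r_k=h_k^Td_{k-1},\qquad \omega_k=c_1\|d_{k-1}\|\|y^m_{k-1}\|+c_2\|h_k\|^2. \tag{4}$$

The modified gradient difference, whose form plays no part in the proof, is

$$y^m_{k-1}=h_k-h_{k-1}+\frac{\max\{\varrho_{k-1},0\}}{\|s_{k-1}\|^2}s_{k-1},\qquad \varrho_{k-1}=(h_k+h_{k-1})^Ts_{k-1}+2(f_{k-1}-f_k).$$

**Algorithm 1** (BPRP for smooth problems [1])

*Step 0.* Fix $x_0\in\mathbb R^n$, $\epsilon\ge0$, $0<\mu<\nu<1$, $c_1,c_2>0$ and $0\le\tau<1$. Put $d_0=-h_0$ and $k=0$.

*Step 1.* Stop if $\|h_k\|\le\epsilon$.

*Step 2.* Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies the weak Wolfe–Powell conditions

$$f_{k+1}\le f_k+\mu\alpha_kh_k^Td_k, \tag{5}$$

$$h_{k+1}^Td_k\ge\nu h_k^Td_k. \tag{6}$$

*Step 3.* Increase $k$ by one, choose $t_k\in[0,\tau]$, compute $d_k$ from (3), and go to Step 1.

**Assumption 1** The function $f$ is continuously differentiable and bounded below.

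This follows from the assumption in [1]. If $\Psi$ is bounded, then $f$ attains a minimum on $\Psi$, and $f>f_0$ outside $\Psi$.

**Lemma 1** *Put $z=1-\frac{(1+\tau)^2}{4}$, $c=1+\frac{1+\tau}{c_1}+\frac1{c_1^2}$ and $\kappa=z/c>0$. If $h_k\ne0$, then*

$$-h_k^Td_k\ge\kappa\|h_k\|\|d_k\|>0. \tag{7}$$

*Proof* Let $A=d_{k-1}(y^m_{k-1})^T/\omega_k$, with $A=0$ and $t_0=0$ when $k=0$. Then $\|A\|\le1/c_1$ by (4), and (3) reads

$$d_k=-(I-A+AA^T-t_kA^T)\,h_k. \tag{8}$$

Hence $\|d_k\|\le c\|h_k\|$, and

$$-h_k^Td_k=\Big\|A^Th_k-\frac{1+t_k}{2}h_k\Big\|^2+\Big(1-\frac{(1+t_k)^2}{4}\Big)\|h_k\|^2\ge z\|h_k\|^2>0.$$

These two bounds give (7). □

Completing the square in this way is the descent argument of Hager and Zhang [11].

**Theorem 1** *Under Assumption 1, Algorithm 1 either stops or generates an infinite sequence with $\liminf_{k\to\infty}\|h_k\|=0$. In particular, it stops if $\epsilon>0$.*

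*Proof* Consider an infinite run, so that no $h_k$ is zero. By (5) and (7),

$$\mu\kappa\|h_k\|\|x_{k+1}-x_k\|\le f_k-f_{k+1}. \tag{9}$$

Condition (6) says that $-(1-\nu)h_k^Td_k\le(h_{k+1}-h_k)^Td_k$. By (7) and the Cauchy–Schwarz inequality,

$$(1-\nu)\kappa\|h_k\|\le\|h_{k+1}-h_k\|. \tag{10}$$

Suppose that $\liminf\|h_k\|>0$. Since $f$ is bounded below, summing (9) gives $\sum_k\|x_{k+1}-x_k\|<\infty$. Thus $\{x_k\}$ converges, and so does $\{h_k\}$ by continuity. Now (10) gives $h_k\to0$, a contradiction. □

The proof applies to every choice of steps satisfying (5) and (6). Such steps exist along any descent direction of a $C^1$ function that is bounded below [12, Lemma 3.1], so Step 2 can always be carried out.

## 3 Nonsmooth problem

Let $q:\mathbb R^n\to\mathbb R$ be convex, let $\chi>0$, and define the Moreau–Yosida regularization

$$F(x)=\min_{r\in\mathbb R^n}\Theta(r,x),\qquad \Theta(r,x)=q(r)+\frac1{2\chi}\|r-x\|^2.$$

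Write $\ell(x)$ for the unique minimizer. We use the following standard facts [13, Chap. XV]:

(i) $F$ is differentiable, and $\nabla F(x)=(x-\ell(x))/\chi$ is Lipschitz continuous with constant $1/\chi$.

(ii) $\nabla F(x)=0$ if and only if $x$ minimizes $q$.

**Algorithm 2** (BPRP for nonsmooth problems [1]) Choose tolerances $\delta_k>0$ with $\delta_k\to0$. At each $x_k$, take a point $\ell_k$ with $\Theta(\ell_k,x_k)\le F(x_k)+\delta_k$. Run Algorithm 1 with $f_k$ and $h_k$ replaced throughout by

$$F_k=\Theta(\ell_k,x_k),\qquad g_k=(x_k-\ell_k)/\chi.$$

Strong convexity of $\Theta(\cdot,x_k)$ gives $\|\ell_k-\ell(x_k)\|^2\le2\chi\delta_k$. Therefore, as in [14],

$$F_k\ge F(x_k)\ge\inf q,\qquad \|g_k-\nabla F(x_k)\|\le e_k:=\sqrt{2\delta_k/\chi}. \tag{11}$$

**Theorem 2** *Let Algorithm 2 generate an infinite sequence $\{x_k\}$. If $q$ is bounded below or $\{x_k\}$ has an accumulation point, then $\nabla F(x_k)\to0$. Consequently, every accumulation point of $\{x_k\}$ minimizes $q$.*

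*Proof* The derivations of (7), (9) and (10) are algebraic and do not use that $h_k$ is a gradient. These inequalities therefore hold for $F_k$ and $g_k$, and $\{F_k\}$ is decreasing. By (11), it is bounded below by $\inf q$, and also by $F(x^*)$ for any accumulation point $x^*$. Under either hypothesis, (9) gives $\|g_k\|\|s_k\|\to0$, so

$$m_k:=\min\{\|g_k\|,\|s_k\|\}\to0.$$

By (10), (11) and (i), we have $(1-\nu)\kappa\|g_k\|\le\|s_k\|/\chi+e_k+e_{k+1}$. Since $m_k$ equals $\|g_k\|$ or $\|s_k\|$,

$$\|g_k\|\le\max\left\{m_k,\ \frac{m_k/\chi+e_k+e_{k+1}}{(1-\nu)\kappa}\right\}\to0.$$

Then (11) gives $\nabla F(x_k)\to0$. The last assertion follows from continuity of $\nabla F$ and (ii). □

This is [1, Theorem 4] with one hypothesis made explicit. That theorem is stated without a boundedness condition, but its proof takes an accumulation point of $\{x_k\}$. Example 2 below shows that some such condition is necessary.

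## 4 Examples

Neither example is needed for the proofs above.

**Example 1** *Under Assumption 1, the iterates may have no accumulation point, and $\liminf$ cannot be replaced by $\lim$.*

Let $n=1$ and $\epsilon=0$. Prescribe $f_k=2^{1-k}$ and

$$(x_k,h_k)=\begin{cases}(k+1+2^{-k},\ 1),&k\text{ even},\\ (k,\ -2^{-k}/3),&k\text{ odd}.\end{cases}$$

The points $x_k$ are distinct and tend to infinity. Piecewise cubic Hermite interpolation, extended linearly to the left, gives $p\in C^1(\mathbb R)$ with $p(x_k)=\log f_k$ and $p'(x_k)=h_k/f_k$. Then $f=e^p$ satisfies Assumption 1 and has the prescribed values and derivatives. For every $k$,

$$f_{k+1}-f_k=-2^{-k}\le h_ks_k<0<h_{k+1}s_k.$$

Lemma 1 gives $h_kd_k<0$, so $\alpha_k=s_k/d_k$ is positive and satisfies (5) and (6). Thus $\{x_k\}$ is a run of Algorithm 1, and $h_k=1$ for all even $k$.

The preprint [15, Theorem 4.2] asserts that $h_k\to0$ under Assumption 1, the Wolfe conditions and an angle condition such as (7). The example shows that this assertion needs a further hypothesis, such as uniform continuity of $h$.

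**Example 2** *The hypothesis of Theorem 2 cannot be omitted.*

Take $q(u,v)=-u+v^2/2$, $\chi=c_1=1$, $\mu<1/2$, $\epsilon<1$ and $\ell_k=\ell(x_k)$. Then $F(u,v)=-u-\frac12+v^2/4$, so $\|\nabla F\|\ge1$ everywhere. Start from $x_0=(0,1)$, where $d_0=(1,-\frac12)$.

Suppose that $d_{k-1}=(a,b)$ with $a>0$ and $b\ne0$. Along this descent direction $F$ is a strictly convex quadratic, and its minimizing step $\alpha>0$ satisfies both line search conditions. With this step,

$$r_k=0,\qquad \varrho_{k-1}=0,\qquad g_k=(-1,a/b),\qquad y^m_{k-1}=(0,\alpha b/2).$$

Formula (3) becomes

$$d_k=\big(1+\beta a,\ b(\beta-a/b^2)\big),\qquad \beta=\frac{\alpha a}{2\omega_k}.$$

Since $\omega_k>\alpha b^2/2$, we have $0<\beta<a/b^2$. So $d_k$ again has a positive first entry and a nonzero second entry. By induction the run is infinite, although $\|\nabla F(x_k)\|\ge1$ for all $k$.

## 5 Discussion

The proof of the main theorem consists of the identity (8), the classical inequalities (9) and (10), and the convergence of a sequence with summable increments. Compared with [1], the identity replaces the separate coefficient estimates and yields the same constants $z$ and $c$. The analysis of step sizes and limiting directions disappears.

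Compared with the arguments in [2–4], the saving lies in the last step. Those arguments use (9) to obtain that the steps tend to zero, and then need uniform continuity or a convergent subsequence to control $h_{k+1}-h_k$. Using the summability of the steps removes that need. Compactness enters only in checking that the assumption of [1] implies ours. Under Assumption 1, the proof is valid in any real Hilbert space.

When $h$ is uniformly continuous on $\Psi$, Wolfe's argument gives the stronger conclusion $h_k\to0$. Under Assumption 1 alone that conclusion can fail, by Example 1, while (2) remains true.
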